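# A Short Proof of Strong Convergence of the Monotone Hybrid Algorithm for Equilibrium Problems and Closed Hemirelatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Cheng and Tian. In a uniformly convex and uniformly smooth Banach space, suppose that a monotone equilibrium problem has a solution fixed by a closed hemirelatively nonexpansive mapping. We show that the monotone hybrid algorithm, if defined for every starting point, converges to the generalized projection of that point onto the set of common solutions. The resolvent parameters must be bounded away from zero, and the weights need only satisfy $\limsup_n(1-\alpha_n)\beta_n>0$. We also prove that the iterates exist under the usual assumptions on the bifunction, including lower semicontinuity, when the mapping is extended outside its domain by projection.

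## 1. Introduction

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space and $C\subset E$ is nonempty, closed, and convex. Given $f:C\times C\to\mathbb R$ and $T:C\to C$, we seek a point of

$$\Omega=F(T)\cap \mathrm{EP}(f),\qquad \mathrm{EP}(f)=\{q\in C: f(q,y)\ge0\ \ \forall y\in C\}, \tag{1.1}$$

where $F(T)$ is the fixed point set of $T$. The remaining terminology is recalled in Section 2.

In 2008, Takahashi et al. [1] introduced the shrinking projection method, and Takahashi and Zembayashi [2] applied it to equilibrium problems in Banach spaces. Su et al. [3] treated closed hemirelatively nonexpansive mappings by a monotone hybrid method. Cheng and Tian then stated the following result.

**Theorem 1.1** (see Cheng and Tian [4, Theorem 3.1]). *Suppose that $f$ satisfies (A1)–(A4), $T$ is closed and hemirelatively nonexpansive, and $\Omega\neq\emptyset$. Take $\alpha_n,\beta_n\in[0,1]$ with $\liminf_n(1-\alpha_n)\beta_n(1-\beta_n)>0$, and $r_n$ with $\inf_n r_n>0$. For an arbitrary $x_0\in C$, let*

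$$
\begin{aligned}
&z_n=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JTx_n\big),\\
&y_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTz_n\big),\\
&u_n\in C,\quad f(u_n,y)+\tfrac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
&C_n=\{z\in C_{n-1}\cap Q_{n-1}:\phi(z,u_n)\le\phi(z,x_n)\},\\
&Q_n=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
&x_{n+1}=\Pi_{C_n\cap Q_n}x_0
\end{aligned}\tag{1.2}
$$

*for $n\ge0$, where $C_{-1}=Q_{-1}=C$. Then $x_n\to\Pi_\Omega x_0$ in norm.*

This statement presupposes that (1.2) defines a sequence for every $x_0$, which can fail in two ways (Remark 3.5). First, $z_n$ may leave $C$. We therefore adopt the convention

$$Tz:=T(\Pi_Cz)\qquad(z\in E), \tag{1.3}$$

which changes nothing where the original scheme makes sense. Second, $u_n$ may not exist, because (A4) as printed in [4] omits the customary lower semicontinuity. We prove Theorem 1.1 under its presupposition, with no further hypothesis. We also prove the presupposition, with (1.3), when lower semicontinuity holds.

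The paper [4] quotes nine lemmas, among them Xu's inequality [5] and the existence theorem of Blum and Oettli [6]. Kumam and Wattanawitoon [7] extended its result to two mappings. The projection part of such arguments was streamlined by Aoyama et al. [8], by Kimura and Takahashi [9] through Mosco convergence, and by Bauschke et al. [10] in finite dimensions. To apply these approaches to (1.2), one must still construct $u_n$ and separate the contributions of $T$ and $f$ in the limit. The separation is usually done by a uniform convexity estimate in $E^*$, followed by a return to $E$. See [4], [11, Theorem 5.5], and recently [12, Lemmas 4.4 and 4.5].

In this paper, we keep the familiar argument with nested sets and simplify the rest in three ways.

1. An exact identity replaces Xu's inequality, and a single estimate controls all the auxiliary sequences. No modulus of convexity in $E^*$, continuity of $J^{-1}$, or uniform continuity of $J$ is used.
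2. The limit is shown to solve the equilibrium problem by restarting the algorithm from it. Of (A1)–(A4), the convergence proof thus uses only monotonicity. By contrast, the limit passage at (3.30) in [4] relies on the omitted lower semicontinuity.
3. One short lemma constructs both $u_n$ and the projections. Closedness and convexity of $F(T)$ and $\mathrm{EP}(f)$ are not needed.

We assume only textbook Banach space theory and, for the existence lemma, the minimax theorem for finite matrices. All other citations are for credit.

## 2. Preliminaries

We use the following standard facts [13]. The space $E$ is reflexive. Its duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a norm-continuous bijection and is the derivative of $\frac12\|\cdot\|^2$. Closed convex sets are weakly closed, and weakly compact if bounded.

As in Alber [14], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

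This function is continuous and is convex in $x$, and each difference $\phi(\cdot,u)-\phi(\cdot,v)$ is affine. The *generalized projection* $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$, when there is one. The mapping $T$ is *hemirelatively nonexpansive* if $\phi(q,Tx)\le\phi(q,x)$ whenever $q\in F(T)$ and $x\in C$. It is *closed* if its graph in $C\times C$ is norm closed.

Expanding the definition gives the three-point identity (cf. [15])

$$\phi(q,x)=\phi(q,u)+\phi(u,x)+2\langle q-u,Ju-Jx\rangle. \tag{2.1}$$

Suppose that $Ju=tJx+(1-t)Jy$, and average (2.1) for $x$ and $y$ with weights $t$ and $1-t$. The pairings cancel, leaving

$$\phi(q,u)+t\phi(u,x)+(1-t)\phi(u,y)=t\phi(q,x)+(1-t)\phi(q,y). \tag{2.2}$$

This is a form of the known variance identity for Bregman distances (cf. [16]).

**Lemma 2.1** (cf. Kamimura and Takahashi [17]). *We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$. If $\phi(a_n,b_n)\to0$ and one of $\{a_n\}$, $\{b_n\}$ converges to $p$, then so does the other.*

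*Proof.* Since $\langle x,Jy\rangle=\langle x+y,Jy\rangle-\|y\|^2\le\|x+y\|\|y\|-\|y\|^2$,

$$\phi(x,y)\ge(\|x\|-\|y\|)^2+2\|y\|\big(\|x\|+\|y\|-\|x+y\|\big).$$

Both terms on the right are nonnegative. The first shows that $\|a_n\|$ and $\|b_n\|$ both tend to $\|p\|$, which settles the case $p=0$. If $p\ne0$, the second gives $\|a_n+b_n\|\to2\|p\|$, so $a_n-b_n\to0$ by uniform convexity. □

In particular, $\phi(u,v)>0$ for $u\neq v$, and hence

$$2\langle u-v,Ju-Jv\rangle=\phi(u,v)+\phi(v,u)>0\qquad(u\ne v). \tag{2.3}$$

We consider the following conditions, each required for all $x,y,z\in C$. The first four are those printed in [4].

- (A1) $f(x,x)=0$.
- (A2) $f(x,y)+f(y,x)\le0$ (monotonicity).
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$.
- (A4) $f(x,\cdot)$ is convex.
- (A5) $f(x,\cdot)$ is lower semicontinuous.

For $x\in E$ and $r>0$, call $u\in C$ a *resolvent point* of $(x,r)$ if

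$$f(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0\qquad\forall y\in C. \tag{2.4}$$

Thus $q\in\mathrm{EP}(f)$ exactly when $q$ is a resolvent point of $(q,r)$.

**Lemma 2.2** (cf. Takahashi and Zembayashi [18]). *Assume (A2). If $u$ and $v$ are resolvent points of $(x,r)$ and $(x',s)$, respectively, then*

$$\tfrac1r\langle v-u,Ju-Jx\rangle+\tfrac1s\langle u-v,Jv-Jx'\rangle\ge0. \tag{2.5}$$

*Consequently $u$ is determined by $(x,r)$, and every $q\in\mathrm{EP}(f)$ satisfies*

$$\langle q-u,Ju-Jx\rangle\ge0,\qquad \phi(q,u)+\phi(u,x)\le\phi(q,x). \tag{2.6}$$

*Proof.* Test the inequality for $u$ at $v$ and the one for $v$ at $u$, add, and use (A2). This gives (2.5). The case $(x',s)=(x,r)$ gives $u=v$ by (2.3). The case $v=x'=q$, together with (2.1), gives (2.6). □

Von Neumann's theorem [19] states that $\min_\lambda\max_\mu\mu^{\mathsf T}M\lambda=\max_\mu\min_\lambda\mu^{\mathsf T}M\lambda$ for a finite real matrix $M$, where $\lambda,\mu$ range over probability vectors. If $M$ is square and $M_{ij}+M_{ji}\le0$ for all $i,j$, the choice $\lambda=\mu$ shows that the right side is at most $0$. Hence $M\lambda\le0$ componentwise for some probability vector $\lambda$. The next proof combines this with Minty's segment argument [20]. For minimax methods in monotone operator theory, see Simons [21].

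**Lemma 2.3** (cf. Blum and Oettli [6]). *Assume (A1)–(A5) and $\mathrm{EP}(f)\ne\emptyset$. Then every pair $(x,r)$ with $x\in E$ and $r>0$ has a resolvent point.*

*Proof.* Put $h=\phi(\cdot,x)/(2r)$ and consider the closed convex sets

$$K_y=\{u\in C:f(y,u)+h(u)\le h(y)\},\qquad y\in C.$$

Given $w_1,\dots,w_m\in C$, the matrix $M_{ij}=f(w_i,w_j)+h(w_j)-h(w_i)$ satisfies $M_{ij}+M_{ji}\le0$. Choose a probability vector $\lambda$ with $M\lambda\le0$. By convexity, $\sum_j\lambda_jw_j$ lies in every $K_{w_i}$. For $q\in\mathrm{EP}(f)$ we have $h\le h(q)$ on $K_q$, so $K_q$ is bounded and hence weakly compact. Therefore all the sets $K_y$ have a common point $u$.

Let $y\in C$, $0<t<1$, and $w=u+t(y-u)$. By (A1), (A4), and $u\in K_w$,

$$0=f(w,w)\le tf(w,y)+(1-t)f(w,u)\le tf(w,y)+(1-t)\big(h(w)-h(u)\big).$$

Divide by $t$ and let $t\downarrow0$. Since $h'(u)=(Ju-Jx)/r$, condition (A3) yields (2.4). □

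Apply Lemmas 2.2 and 2.3 to the zero bifunction on any nonempty closed convex set $K$. They give $u\in K$ satisfying (2.6) for all $q\in K$, so $u$ is the unique minimizer of $\phi(\cdot,x)$ on $K$. We thus recover Alber's result [14]: *$\Pi_Kx$ exists, and (2.6) holds for $u=\Pi_Kx$ and all $q\in K$.*

## 3. Strong convergence theorem

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth real Banach space. Suppose that $f$ satisfies (A2), $T:C\to C$ is closed and hemirelatively nonexpansive, and $\Omega\ne\emptyset$. Consider (1.2), with convention (1.3), for fixed parameter sequences satisfying*

$$\alpha_n,\beta_n\in[0,1],\qquad\limsup_{n\to\infty}(1-\alpha_n)\beta_n>0,\qquad\inf_n r_n>0.$$

*(i) If $f$ satisfies (A1)–(A5), the iterates exist and are unique for every $x_0\in C$.*

*(ii) Whenever the iterates exist for every $x_0\in C$, the projection $\Pi_\Omega x_0$ exists and $x_n\to\Pi_\Omega x_0$ in norm.*

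Since $(1-\alpha_n)\beta_n\ge(1-\alpha_n)\beta_n(1-\beta_n)$, part (ii) contains Theorem 1.1.

*Proof.* **Step 1: the basic estimate.** Let $q\in\Omega$. By (1.3) and (2.6), $\phi(q,Tz)\le\phi(q,z)$ for all $z\in E$. Whenever $x_n$ and $u_n$ are defined, (2.2) and (2.6) therefore give

$$
\begin{aligned}
\phi(q,z_n)+\beta_n\phi(z_n,x_n)&\le\phi(q,x_n),\\
\phi(q,y_n)+(1-\alpha_n)\phi(y_n,Tz_n)&\le\alpha_n\phi(q,x_n)+(1-\alpha_n)\phi(q,z_n),\\
\phi(q,u_n)+\phi(u_n,y_n)&\le\phi(q,y_n).
\end{aligned}
$$

Multiply the first line by $1-\alpha_n$ and add the other two:

$$\phi(u_n,y_n)+(1-\alpha_n)\big[\phi(y_n,Tz_n)+\beta_n\phi(z_n,x_n)\big]\le\phi(q,x_n)-\phi(q,u_n). \tag{3.1}$$

Write $D_n=C_{n-1}\cap Q_{n-1}$. Suppose that $D_n$ is closed, convex, and contains $\Omega$, as is true of $D_0=C$. Then $x_n=\Pi_{D_n}x_0$ exists, and $Q_n=D_n$ by (2.6). If $u_n$ exists, it follows that

$$D_{n+1}=\{z\in D_n:\phi(z,u_n)\le\phi(z,x_n)\}.$$

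This set is closed and convex, and it contains $\Omega$ by (3.1). So the construction continues as long as $u_n$ exists, and Lemmas 2.2 and 2.3 prove (i). We turn to (ii).

**Step 2: convergence.** Let $D=\bigcap_nD_n\supset\Omega$. The sets $D_n$ decrease, so the minima $\phi(x_n,x_0)$ increase to a limit $L\le\inf_D\phi(\cdot,x_0)$. Hence $\{x_n\}$ is bounded and has a weak cluster point $p$. Each $D_n$ is weakly closed and contains a tail of the sequence, so $p\in D$. Weak lower semicontinuity of $\phi(\cdot,x_0)$ gives $\phi(p,x_0)\le L$. Thus $p=\Pi_Dx_0$ and $\phi(p,x_0)=L$. By $p\in D_{n+1}$ and (2.6),

$$\phi(p,u_n)\le\phi(p,x_n)\le L-\phi(x_n,x_0)\longrightarrow0.$$

Lemma 2.1 gives $x_n\to p$ and $u_n\to p$. Since $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $D\supset\Omega$, it remains only to show that $p\in\Omega$.

**Step 3: the limit lies in $\Omega$.** The right side of (3.1) tends to $0$ by continuity, so Lemma 2.1 gives $y_n\to p$. Along a subsequence on which $(1-\alpha_n)\beta_n$ is bounded away from $0$, it also gives $z_n\to p$ and $T(\Pi_Cz_n)=Tz_n\to p$. Along that subsequence $\Pi_Cz_n\to p$ too, because $\phi(p,\Pi_Cz_n)\le\phi(p,z_n)$. As $T$ is closed, $Tp=p$.

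Now start the algorithm afresh from $p$. Its first two auxiliary points equal $p$, so its third is a resolvent point $v$ of $(p,r_0)$. Compare $v$ with the original points $u_n$ by (2.5):

$$\tfrac1{r_n}\langle v-u_n,Ju_n-Jy_n\rangle+\tfrac1{r_0}\langle u_n-v,Jv-Jp\rangle\ge0.$$

The first term tends to $0$, since $u_n,y_n\to p$ and $\inf_nr_n>0$. Hence $\langle p-v,Jv-Jp\rangle\ge0$, and $v=p$ by (2.3). So $p$ is a resolvent point of $(p,r_0)$, that is, $p\in\mathrm{EP}(f)$. □

**Corollary 3.2.** *Assume (A1)–(A5), $\mathrm{EP}(f)\neq\emptyset$, and $\inf_nr_n>0$. Then (1.2), with its first two lines replaced by $y_n=x_n$, defines a sequence converging strongly to $\Pi_{\mathrm{EP}(f)}x_0$.*

*Proof.* Use Theorem 3.1 with $T$ the identity of $C$, $\alpha_n=0$, and $\beta_n=1$. □

**Corollary 3.3.** *Let $T$ be closed and hemirelatively nonexpansive with $F(T)\ne\emptyset$, and let $\alpha_n,\beta_n$ be as in Theorem 3.1. Then (1.2)–(1.3), with the third line replaced by $u_n=\Pi_Cy_n$, defines a sequence converging strongly to $\Pi_{F(T)}x_0$.*

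*Proof.* For $f=0$, the resolvent point of $(y_n,1)$ is $\Pi_Cy_n$, so Theorem 3.1 applies. □

*Remark 3.4.* Step 2 is the standard shrinking projection argument [1, 8–10], and passing to a subsequence to weaken a control condition follows [9]. The comparison in Step 3 adapts the usual proof that a maximal monotone operator has a closed graph. See [22] for the relation between such operators and bifunctions.

The proof also shows that $\Omega$ is closed and convex in case (ii). Write $D(x_0)$ for the set $D$ obtained from $x_0$. If $w\in D(w)$, then $w=\Pi_{D(w)}w\in\Omega$. Hence $\Omega=\bigcap_{x_0\in C}D(x_0)$.

*Remark 3.5.* Both difficulties mentioned after Theorem 1.1 do occur.

(a) In $\mathbb R^2$ with the $\ell^4$ norm, take $C=\{(s,t):s+t=1\}$, $f=0$, $T\equiv(0,1)$, $x_0=(1,0)$, and $\beta_0=\frac12$. Then $z_0=(2^{-1/2},2^{-1/2})\notin C$, so a convention such as (1.3) is needed.

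(b) Let $C=E$ be an infinite-dimensional Hilbert space, $T$ the identity, and $\ell$ a discontinuous linear functional. Then $f(x,y)=|\ell(y)|-|\ell(x)|$ satisfies (A1)–(A4), but $\Omega=\ker\ell$ is a proper dense subspace. Thus $\Pi_\Omega x_0$ does not exist for $x_0\notin\Omega$. By Theorem 3.1(ii), the iterates cannot exist for every starting point. So (A5) cannot be dropped from part (i).
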